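# Sharp Constant Regret with Good Representations in Linear Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Papini et al. (2021) showed that a learner given $M$ realizable linear representations can achieve constant regret, provided the features of the optimal arms are diverse enough. Their bound is quadratic in the dimension and in the logarithm of a diversity parameter. We give an algorithm whose expected regret over an infinite horizon is $O(d\min\{d,\ln K\}\ln(2+\kappa)/\Delta)$. Here $K$ is the number of arms, $\Delta$ is the minimum gap, $d$ is at most the smallest dimension in the set, and $\kappa$ is finite under a strictly weaker condition than theirs. The bound does not depend on $M$, and it is optimal up to a constant for bounded $K$ and $\kappa\ge 2d^2$. Without diversity or gap assumptions, the same algorithm has regret $O(\sqrt{dn\min\{d,\ln K\}})$ after $n$ rounds, with no further logarithmic factor. Finally, for an arbitrary context distribution, we determine the set of parameters at which constant regret is achievable, up to a Lebesgue-null set.

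## 1 Introduction

In a stochastic contextual bandit, a learner repeatedly sees a random context, chooses one of $K$ arms and collects a noisy reward. When the mean reward is linear in known features, the expected regret is typically logarithmic in the horizon. It can be bounded when the features of the optimal arms span the feature space, because optimal play is then informative about every arm. This is the HLS condition of Hao et al. (2020). Papini et al. (2021) studied a learner that holds $M$ realizable representations. If the $i$-th one is HLS, their algorithm LEADER has regret of order $(\ln M+d_i\ln\tau_i)^2/\Delta$, where $\tau_i$ is polynomial in $1/\Delta$ and in the inverse of the HLS eigenvalue. They also proved constant regret under a joint condition called mixed-HLS.

These results leave three questions open. How large must the constant be? Is mixed-HLS the right condition on a set of representations? And when is constant regret possible if the gaps can be arbitrarily small?

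We address all three. In this summary, norms and noise level are at most one, and $\ell=\min\{d,\ln(2K)\}$. **1)** We introduce a condition $\kappa<\infty$ that is strictly weaker than mixed-HLS. **2)** We give an algorithm with expected regret $O(d\ell\ln(2+\kappa)/\Delta)$ at all horizons. On every problem it also has regret $O(\sqrt{d\ell n})$. **3)** We prove a lower bound of order $d\ln(\kappa/d)/\Delta$ with two arms. **4)** We replace the minimum gap by an integrability condition. Together with $\kappa<\infty$, it is sufficient for constant regret, and it is necessary at almost every parameter.

**Related work.** Tirinzoni et al. (2022) extended the guarantee of LEADER to other base algorithms, and also allowed detectably misspecified representations. With LinUCB as the base, their bound remains quadratic in the dimension and at least quadratic in the logarithm. Tirinzoni et al. (2023) studied the optimal coefficient of $\ln n$ for finite context sets, including the case where all representations are realizable and the cases where the coefficient vanishes. Zhang et al. (2023) obtained regret $\widetilde O(d^2/\Delta)$ without diversity at a fixed confidence level, although the expected regret still grows with $n$. Oh and Lee (2026) proved an upper bound $O(d^2\ln^2(n)/\Delta)$ and a lower bound $\Omega(d^2/\Delta)$ for exponentially many arms.

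Under a margin condition with exponent $\alpha>1$, Goldenshluger and Zeevi (2009) obtained bounded regret in a one-armed problem. Lee et al. (2025) obtained it with high probability under HLS, using forced sampling tuned to the margin and diversity parameters.

Our algorithm borrows two ideas. Choosing arms independently of the rewards used in a regression goes back to Auer (2002). Reward-free exploration within batches is used by Ruan et al. (2021), Zanette et al. (2021) and Yu and Oh (2026). We replace arm elimination by a counter that moves both up and down, which resembles the backtracking walk of Feige et al. (1994) for noisy search. Our lower bounds adapt the two-point argument of Bubeck et al. (2013) and the idea of Le Cam (1953) that superefficiency is confined to null sets.

## 2 Preliminaries

At round $t$, a context $x_t\in\mathcal X$ is drawn from an unknown distribution $\rho$, independently of the past. The learner chooses $a_t\in[K]$, where $K\ge2$, and observes $y_t=\mu(x_t,a_t)+\eta_t$. The noise $\eta_t$ is $\sigma$-subgaussian conditionally on everything that precedes it.

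Fix a measurable choice $a_x^\star$ of an optimal arm, and let $\Delta(x,a)=\mu(x,a^\star_x)-\mu(x,a)$. We write $\Delta$ for the essential infimum of the positive gaps and $\Delta_{\max}>0$ for the supremum of the gaps. For $n\in\mathbb N\cup\{\infty\}$, define
$$r_t=\Delta(x_t,a_t),\qquad R_n=\sum_{t\le n}r_t,\qquad N_n(\epsilon)=\sum_{t\le n}\mathbf 1\{r_t\ge\epsilon\}.$$
We use $\|\cdot\|$ for Euclidean and operator norms, $\|v\|_A^2=v^\top Av$, and $A^\dagger$ for the pseudo-inverse. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$. The symbol $\mathbb E_x$ averages over a fresh context $x\sim\rho$. The letter $C$ denotes a universal constant that may change from line to line.

The learner is given maps $\phi_i:\mathcal X\times[K]\to\mathbb R^{d_i}$ for $i\in[M]$. All are *realizable*: $\mu=\langle\phi_i,\theta_i^\star\rangle$, with known bounds $\|\phi_i\|\le L_i$ and $\|\theta^\star_i\|\le S_i$. Let $\Sigma_i=\mathbb E_x[\phi_i(x,a_x^\star)\phi_i(x,a_x^\star)^\top]$, with smallest eigenvalue $\lambda_i$ and smallest nonzero eigenvalue $\lambda_i^+$. The map $\phi_i$ is *HLS* if $\lambda_i>0$. The set is *mixed-HLS* if each pair $(x,a)$ satisfies $\phi_i(x,a)\in\operatorname{Im}\Sigma_i$ for some $i$. The result we improve is the following.

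**Proposition 1** (Papini et al., 2021, Thms. 2 and 3). *Suppose $\Delta>0$, and that $\Delta_{\max}$, $S_i$, $\sigma$ and the regularizer $\lambda$ are at least one. With probability at least $1-2\delta$, LEADER satisfies*
$$R_n\le\min_{i\in[M]}\frac{32\lambda\Delta_{\max}^2S_i^2\sigma^2}{\Delta}\left(2\ln\frac M\delta+d_i\ln\Big(1+\frac{\min\{\tau_i,n\}L_i^2}{\lambda d_i}\Big)\right)^2 .$$
*Here $\tau_i$ scales as $(\lambda_i\Delta)^{-2}$, and is infinite if $\phi_i$ is not HLS. Under mixed-HLS, every $\tau_i$ can be replaced by a common finite time.*

## 3 A Weaker Diversity Condition

LEADER combines representations separately at each context-arm pair. We combine them as function spaces. Let $W_i=\{\langle\phi_i,\theta\rangle:\theta\in\mathbb R^{d_i}\}$. Realizability says that $\mu$ belongs to
$$W=W_1\cap\dots\cap W_M,\qquad d:=\dim W\le\min_i d_i .$$

**Definition 1.** The *diversity coefficient* $\kappa$ is the smallest number in $[1,\infty)$ such that every $f\in W$ satisfies
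$$\max_a f(x,a)^2\le\kappa\,\mathbb E_{x'}\big[f(x',a^\star_{x'})^2\big]\quad\text{for $\rho$-almost every }x.$$
If there is no such number, $\kappa=\infty$.

**Lemma 1.** *(i) For each $i$, one can construct from $\phi_1,\dots,\phi_M$ a map $\phi:\mathcal X\times[K]\to\mathbb R^d$ whose coordinates form a basis of $W$, with $\|\phi\|\le L_i$ and $\mu=\langle\phi,\theta^\star\rangle$ for some $\|\theta^\star\|\le S_i$.*

*(ii) If $\phi_i$ is HLS, then $\kappa\le L_i^2/\lambda_i$. If the set is mixed-HLS, then $\kappa\le\max_iL_i^2/\lambda_i^+$.*

The proof is in App. A. The converse of (ii) fails. Take one context, three arms and $\mu=(1,0,0)$. Let $\phi_1$ have coordinates $\mu$ and $(0,1,1)$, and let $\phi_2$ have coordinates $\mu$ and $(0,1,2)$. In both representations, the second arm lies outside the span of the optimal feature, so the set is not mixed-HLS. Yet $W$ is spanned by $\mu$, and $\kappa=1$.

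From now on, $\phi$ is the map of Lemma 1 for an index minimizing $L_iS_i$, and $L,S$ are the corresponding bounds. Put
$$\phi^\star(x)=\phi(x,a_x^\star),\qquad z(x,a)=\phi^\star(x)-\phi(x,a),\qquad\Sigma=\mathbb E_x[\phi^\star(x)\phi^\star(x)^\top].$$
Apply Definition 1 to a countable dense subset of $W$. This shows that $\kappa<\infty$ exactly when, for almost every $x$, all the features $\phi(x,a)$ lie in $\operatorname{Im}\Sigma$. In that case
$$\|\phi(x,a)\|^2_{\Sigma^\dagger}\le\kappa,\qquad\|z(x,a)\|_{\Sigma^\dagger}^2\le4\kappa. \tag{1}$$

## 4 Constant Regret with Several Representations

### 4.1 The DEMERIT Algorithm

DEMERIT runs in batches of doubling length and keeps an integer score for every context-arm pair. An arm gains a point when a batch shows that another arm is better, and loses a point otherwise. Arms with high scores are rarely considered.

> **Algorithm 1: DEMERIT**
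>
> **Input:** $\phi$, $S$, $\sigma$, and a moment parameter $p\ge1$.
>
> Set $\lambda=\sigma^2/S^2$, $\ell=\min\{d,\ln(2K)\}$, $\beta=3\sigma\sqrt{\ell+7p}$ and $s_0\equiv0$.
>
> For each batch $m=0,1,2,\dots$:
>
> 1. Set $V=\lambda I$ and define $A_m(x,k)=\{a:s_m(x,a)\le\min_bs_m(x,b)+k\}$.
> 2. For $t=2^m,\dots,2^{m+1}-1$, observe $x_t$ and draw an independent integer $D_t\ge0$ with $\mathbb P(D_t\ge k)=4^{-k}$. Play the arm of $A_m(x_t,D_t)$ that maximizes $\|\phi(x_t,a)\|_{V^{-1}}$, breaking ties by index. Add $\phi(x_t,a_t)\phi(x_t,a_t)^\top$ to $V$.
> 3. Set $V_m=V$ and $w_m(z)=\beta\|z\|_{V_m^{-1}}$. Compute $\hat\theta_m=V_m^{-1}\sum_t\phi(x_t,a_t)y_t$ from this batch only.
> 4. Call $a$ *beaten* at $x$ if some arm $b$ has $\langle\phi(x,b)-\phi(x,a),\hat\theta_m\rangle>w_m(\phi(x,b)-\phi(x,a))$.
> 5. Set $s_{m+1}(x,a)=s_m(x,a)+1$ if $a$ is beaten at $x$, and $s_{m+1}(x,a)=\max\{s_m(x,a)-1,0\}$ otherwise.

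Scores are computed on demand from the stored pairs $(\hat\theta_m,V_m)$, so a round costs $\mathrm{poly}(d,K)\ln(2t)$ operations. The algorithm does not know $n$, $\Delta$, $\kappa$ or $\rho$. Its radius $\beta$ does not grow with time, because confidence accumulates in the scores.

### 4.2 Regret Bound

Define
$$\iota=\ln(e+L^2/\lambda),\qquad\Gamma=\iota\,(d+p)(\beta^2+\Delta_{\max}^2).$$
When $LS\le1$, $\sigma=1$ and $p=1$, we have $\Gamma=\Theta(d\ell)$.

**Theorem 1.** *Consider any contextual problem with $M$ realizable representations, and run DEMERIT with parameter $p\ge1$. If $\Delta>0$, then for every $n\in\mathbb N\cup\{\infty\}$,*
$$\|R_n\|_p\le C\,\frac\Gamma\Delta\,\ln\Big(2+\min\Big\{\kappa,\frac{n\Delta^2}{\Gamma}\Big\}\Big). \tag{2}$$
*Without any gap assumption, for every $n$ and $\epsilon>0$,*
$$\|R_n\|_p\le C\sqrt{\Gamma n}, \tag{3}$$
$$\|N_n(\epsilon)\|_p\le C\,\frac\Gamma{\epsilon^2}\,\ln\Big(2+\min\Big\{\kappa,\frac{n\epsilon^2}{\Gamma}\Big\}\Big). \tag{4}$$

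The choice $p=1$ bounds the expected regret. With $p=\max\{1,\ln(1/\delta)\}$, Markov's inequality gives $R_\infty\le e\|R_\infty\|_p$ with probability at least $1-\delta$. For $LS\le1$ and $\sigma=1$, this reads
$$R_\infty\le C\,\frac{(d+\ln(1/\delta))(\ell+\ln(1/\delta))}{\Delta}\,\ln(2+\kappa).$$

**Proof sketch (full proof in App. B).** Fix a context. Let $j$ be the score of its optimal arm and $k$ the lowest score of an arm with gap at least $\epsilon$. The potential $4^{2j-k}$ bounds the probability of playing such an arm. In each batch it contracts by a factor smaller than $1/2$, apart from an additive term. That term is proportional to the probability that the candidate set contains a poorly estimated arm.

We show that uncertainty sampling makes this probability $O(\Gamma/(2^m\epsilon^2))$, without the logarithm of the usual elliptical potential lemma. Each batch therefore contains $O(\Gamma/\epsilon^2)$ mistakes. If $\kappa<\infty$, the additive term eventually decays as $4^{-m}$. Only $O(\ln(2+\kappa))$ batches then contribute fully, and the others form two geometric series.

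**Comparison with existing bounds.** Take unit norms and noise, and suppose that $\phi_i$ is HLS. In expectation, or at a fixed confidence level, Theorem 1 replaces the rate
$$\frac1\Delta\Big(\ln M+d_i\ln\frac{2}{\lambda_i\Delta}\Big)^2\qquad\text{by}\qquad\frac{d\min\{d,\ln(2K)\}}{\Delta}\,\ln\frac2{\lambda_i}.$$
This removes $M$, one logarithmic factor, and the gap inside the remaining logarithm. With few arms it also removes a factor of the dimension. The improvement persists whenever $\ln(1/\delta)=O(d)$. Moreover, the best dimension, the best norms and the best eigenvalue may come from three different representations.

To our knowledge, the bounds are also new for $M=1$ without diversity. Bound (2) gives $O(d\ell\ln(2+n\Delta^2)/\Delta)$. Bound (3) gives $O(\sqrt{d\ell n})$, which is the order of the known minimax lower bounds (Dani et al., 2008; He et al., 2022). For i.i.d. contexts, the recent bound of Yu and Oh (2026), which uses fewer batches, is
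$$O\Big(\sqrt{dn\min\{\ln(Kn),\,d+\ln n\}\ln d\,\ln\ln n}\Big).$$
Rates like ours were known for a fixed arm set (Bubeck et al., 2012; Ito et al., 2024). For adversarial contexts, an extra factor $\sqrt{\ln n}$ is unavoidable (Li et al., 2019).

### 4.3 Arbitrarily Small Gaps

When $\kappa<\infty$, define
$$H=\mathbb E_x\Bigg[\sum_{a:\Delta(x,a)>0}\frac{\|z(x,a)\|^2_{\Sigma^\dagger}}{\Delta(x,a)}\Bigg].$$

**Theorem 2.** *If $\kappa<\infty$, then DEMERIT satisfies*
$$\|R_\infty\|_p\le C\iota(d+p)\,\kappa\,(\beta^2H+\kappa\Delta_{\max}).$$

Let $\Delta(x)$ be the smallest positive gap at $x$. By (1), $H\le4K\kappa\,\mathbb E_x[1/\Delta(x)]$. Hence the regret is constant under any margin condition $\rho(\Delta(x)\le\epsilon)=O(\epsilon^\alpha)$ with $\alpha>1$. Papini et al. (2021, Thm. 1) obtain $O(\ln^2n)$ for $\alpha>2$. Compared with Lee et al. (2025), Theorem 2 holds in expectation over an infinite horizon, under a weaker condition, and with no knowledge of margin or diversity parameters.

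## 5 Optimality

### 5.1 The Size of the Constant

**Theorem 3.** *Let $d\ge1$, $\kappa_0\ge2d$ and $0<\Delta\le d^{-1/2}$. There is a family of two-armed problems with a common context distribution, a common $d$-dimensional representation, $L=S=1$ and standard Gaussian noise, with the following properties. Every problem has minimum gap $\Delta$ and HLS eigenvalue at least $1/\kappa_0$, so that $\kappa\le\kappa_0$. For every algorithm, some problem in the family has*
$$\mathbb ER_\infty\ge\frac d{6\Delta}\ln\Big(1+\frac{\kappa_0}{60d}\Big).$$

The proof is in App. C.1. For two arms and $\kappa_0\ge2d^2$, Theorems 1 and 3 show that the minimax infinite-horizon regret over such problems is $\Theta(d\ln(\kappa_0)/\Delta)$. Duplicating arms gives the same conclusion for any bounded $K$.

The factor $\ell$ cannot be dropped for large $K$. For $d\ge2$ and $\Delta\le1/4$, Oh and Lee (2026, Thm. 3) construct single-context problems with $K\le2^{d+1}$, $L=S=\sigma=1$ and gap $\Delta$. On this family, every algorithm has worst-case regret $\Omega(d^2/\Delta)$ at time $n=\lceil d^2/\Delta^2\rceil$. Add $d$ contexts of probability $1/(2dn)$ each, where all arms of the $i$-th have feature $e_i$. Then $\kappa\le2dn$. With probability at least $1/2$, no new context appears by time $n$, so the lower bound survives. For $\Delta=1/4$ it has order $d^2$, while $d\ln\kappa=O(d\ln d)$.

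### 5.2 When Constant Regret Is Possible

Fix $\phi$ and an arbitrary $\rho$, and let the noise be $\mathcal N(0,\sigma^2)$. Let $\mu=\langle\phi,\theta\rangle$ range over all of $W$, so that $\kappa$ and $H$ depend on $\theta\in\mathbb R^d$. Call an algorithm *no-regret* if $\mathbb E_\theta R_n=o(n)$ for every $\theta$. Define
$$\Theta_{\rm good}=\{\theta:\kappa(\theta)<\infty\text{ and }H(\theta)<\infty\}.$$

**Theorem 4.** *(i) A variant of DEMERIT that knows only $\phi$ and $\sigma$ is no-regret, and has $\mathbb E_\theta R_\infty<\infty$ for every $\theta\in\Theta_{\rm good}$.*

*(ii) Every no-regret algorithm, even one that knows $\rho$, has $\mathbb E_\theta R_\infty=\infty$ for Lebesgue-almost every $\theta\notin\Theta_{\rm good}$.*

The proof is in Apps. C.2 and C.3. The corresponding result of Papini et al. (2021, Prop. 2) concerns one representation and finitely many contexts, where $H$ plays no role.

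### 5.3 Discussion

For growing $K$, we do not know whether the product $\ell\ln\kappa$ in (2) can be reduced to a sum. For $\kappa$ close to $d$, Theorems 1 and 3 differ by a factor of up to $\ln d$. When $\ln(1/\delta)$ is much larger than $d$, our high-probability bound need not improve on Proposition 1. Finally, constructing $W$ requires the linear relations among the given feature maps, and it relies on exact realizability.

## 6 Conclusion

We obtained constant regret under a condition strictly weaker than mixed-HLS, with no cost for the number of representations. For boundedly many arms, the constant is linear in the dimension and logarithmic in the diversity coefficient, and both dependences are necessary. We also characterized, up to a null set, when constant regret is possible without a minimum gap. Extending these results to sets that contain misspecified representations remains open.

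# Appendix

## A Proof of Lemma 1

(i) Let $T:\mathbb R^{d_i}\to W_i$ be the map $T\theta=\langle\phi_i,\theta\rangle$. It sends $T^{-1}(W)\cap(\ker T)^\perp$ bijectively onto $W$. Let the rows of $P$ be an orthonormal basis of this subspace, and set $\phi=P\phi_i$ and $\theta^\star=P\theta_i^\star$. The coordinates of $\phi$ form a basis of $W$, and $P$ does not increase norms. Since $\theta_i^\star\in T^{-1}(W)$, we have $\theta_i^\star-P^\top P\theta_i^\star\in\ker T$. Hence $\langle\phi,\theta^\star\rangle=\mu$.

(ii) Let $f\in W$, and suppose $\phi_i(x,a)\in\operatorname{Im}\Sigma_i$. Write $f=\langle\phi_i,\theta\rangle$. By Cauchy–Schwarz,
$$f(x,a)^2\le\|\phi_i(x,a)\|^2_{\Sigma_i^\dagger}\|\theta\|^2_{\Sigma_i}\le\frac{L_i^2}{\lambda_i^+}\,\mathbb E_{x'}[f(x',a^\star_{x'})^2].$$
Under HLS, one index $i$ works for all pairs. Under mixed-HLS, each pair has such an index. An index with $\Sigma_i=0$ gives $f(x,a)=0$ and can be left out of the maximum. ∎

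## B Regret of DEMERIT

Let $\mathcal F_m$ be the history before batch $m$. The score function $s_m$ is $\mathcal F_m$-measurable. We write $D$ for a fresh copy of $D_t$, and $j_m(x)=s_m(x,a_x^\star)$. We repeatedly use $\ln(1+y)\ge y/(1+y)$ for $y\ge0$.

### B.1 Preliminary Results

Define the good event
$$\mathcal G_m(x)=\big\{|\langle z(x,a),\hat\theta_m-\theta^\star\rangle|\le w_m(z(x,a))\text{ for all }a\big\}.$$

**Lemma 2** (Confidence). *For each fixed $x$, $\mathbb P(\mathcal G_m(x)^c\mid\mathcal F_m)\le e^{-7p}$.*

*Proof.* Condition on $\mathcal F_m$ and on all pairs $(x_t,D_t)$ of batch $m$. These determine the arms played in the batch, and hence $V_m$. Each pair is independent of everything before it, so the conditioning preserves the subgaussian property of each $\eta_t$. Thus the batch sum $\xi=\sum_t\phi(x_t,a_t)\eta_t$ satisfies
$$\mathbb E e^{\langle v,\xi\rangle}\le e^{\sigma^2\|v\|^2_{V_m}/2}\quad\text{for all }v.$$
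We have $\hat\theta_m-\theta^\star=V_m^{-1}\xi-\lambda V_m^{-1}\theta^\star$. The bias in direction $z$ is at most $\sqrt\lambda S\|z\|_{V_m^{-1}}=\sigma\|z\|_{V_m^{-1}}$.

Consider the event that $|z^\top V_m^{-1}\xi|>\sigma u\|z\|_{V_m^{-1}}$ for some $z=z(x,a)$. A union bound over arms gives it probability at most $2Ke^{-u^2/2}$. It also implies $\|\xi\|_{V_m^{-1}}>\sigma u$. Take $v=V_m^{-1/2}\gamma/(\sqrt2\sigma)$ above and average over $\gamma\sim\mathcal N(0,I)$. This yields
$$\mathbb E\exp\big(\|\xi\|^2_{V_m^{-1}}/(4\sigma^2)\big)\le2^{d/2},$$
so the event also has probability at most $2^{d/2}e^{-u^2/4}$. The smaller of the two bounds is at most $e^{\ell-u^2/4}$. Take $u=2\sqrt{\ell+7p}$ and note that $\sigma(1+u)\le\beta$. ∎

Let $\nu$ be a fixed probability measure on $\mathcal X$, and let $h\ge0$ be an $\mathcal F_m$-measurable function on $\mathcal X$. Minkowski's integral inequality, applied conditionally on $\mathcal F_m$, gives for every $q\ge1$
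$$\Big\|\int h(x)\mathbf 1_{\mathcal G_m(x)^c}\,\nu(dx)\Big\|_q\le e^{-7p/q}\Big\|\int h\,d\nu\Big\|_q. \tag{5}$$

Next, define
$$g_m(U)=\mathbb E_{x,D}\ln\Big(1+\max_{a\in A_m(x,D)}\|\phi(x,a)\|^2_{U^{-1}}\Big).$$

**Lemma 3** (Uncertainty sampling). *For every $q\ge1$,*
$$\mathbb E[g_m(V_m)^q\mid\mathcal F_m]^{1/q}\le32\,\iota\,(d+q)\,2^{-m}.$$

*Proof.* Work conditionally on $\mathcal F_m$, write $g=g_m$, and number the rounds of the batch from one. The sets $Z_t$ of candidate features are i.i.d. Let $v_t\in Z_t$ be the chosen feature, and let $U_t=\lambda I+\sum_{k\le t}v_kv_k^\top$. Put $h_n=n\|g(U_n)\|_q$, so that $h_1\le\iota$. We bound $h_{2n}$ in terms of $h_n$.

The variable $X_t=\ln(1+\|v_t\|^2_{U_{t-1}^{-1}})$ lies in $[0,\iota]$. Its conditional mean is $g(U_{t-1})$, which is at least $g(U_{2n})$ for $t\le2n$. Let $X=\sum_{t=n+1}^{2n}X_t$. Lemma 6 gives
$$h_{2n}\le4\|X\|_q+4q\iota.$$
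Now let
$$T=\sum_{t=n+1}^{2n}\ln\Big(1+\max_{v\in Z_t}\|v\|^2_{U_n^{-1}}\Big).$$
Its terms lie in $[0,\iota]$ and have conditional mean $g(U_n)$. Lemma 6 gives $\|T\|_q\le2h_n+q\iota$.

For $0\le y\le L^2/\lambda$ we have $y\le e^\iota\ln(1+y)$. The matrix determinant lemma and the AM–GM inequality therefore give
$$X=\ln\frac{\det U_{2n}}{\det U_n}\le d\ln\Big(1+\frac1d\sum_{t=n+1}^{2n}\|v_t\|^2_{U_n^{-1}}\Big)\le d\iota+d\ln\Big(1+\frac Td\Big)\le4d\iota+\frac T{16}.$$
The last step uses $\ln(1+y)\le\ln16+y/16$ and $\iota\ge1$. Combining the three bounds,
$$h_{2n}\le\tfrac12h_n+16\iota(d+q).$$
By induction, $h_{2^m}\le32\iota(d+q)$. ∎

Fix $\epsilon\in(0,\Delta_{\max}]$ and let $B(x)=\{a:\Delta(x,a)\ge\epsilon\}$. Call $a\in B(x)$ *unresolved* in batch $m$ if $2w_m(z(x,a))\ge\Delta(x,a)$, and *resolved* otherwise. Define
$$k_m(x)=\min_{a\in B(x)}s_m(x,a),\qquad\Phi_m(x)=4^{2j_m(x)-k_m(x)},$$
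$$b_m(x)=\mathbb P_D\big(A_m(x,D)\text{ contains }a_x^\star\text{ and an unresolved arm of }B(x)\big).$$
If $B(x)$ is empty, set $\Phi_m(x)=b_m(x)=0$.

**Lemma 4** (Drift). *For every $m$ and $x$,*
$$\Phi_{m+1}(x)\le\tfrac14\Phi_m(x)+64\,\Phi_m(x)\mathbf 1_{\mathcal G_m(x)^c}+16\,b_m(x).$$

*Proof.* Assume $B(x)\ne\emptyset$ and drop the argument $x$. Every score changes by at most one, so $\Phi_{m+1}\le64\Phi_m$ always holds. It remains to treat the event $\mathcal G_m$. On this event the optimal arm is not beaten. Every resolved arm is beaten by it, because $\langle z,\hat\theta_m\rangle\ge\Delta(x,a)-w_m(z)>w_m(z)$ for $z=z(x,a)$. There are three cases.

- Suppose $j_m\ge1$. Then $j_{m+1}=j_m-1$ and $k_{m+1}\ge k_m-1$, so $\Phi_{m+1}\le\Phi_m/4$.
- Suppose $j_m=0$ and all arms of $B$ with score at most $k_m+1$ are resolved. These arms gain a point, and the other arms of $B$ keep a score of at least $k_m+1$. Hence $k_{m+1}\ge k_m+1$ and $j_{m+1}=0$, so $\Phi_{m+1}\le\Phi_m/4$.
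- Suppose $j_m=0$ and some arm of $B$ with score at most $k_m+1$ is unresolved. Then $b_m\ge\mathbb P(D\ge k_m+1)=4^{-k_m-1}$, so $\Phi_{m+1}\le4^{1-k_m}\le16b_m$. ∎

For a fixed probability measure $\nu$ on $\mathcal X$, put
$$u_m=2^m\Big\|\int\Phi_m\,d\nu\Big\|_p,\qquad c_m=2^m\Big\|\int b_m\,d\nu\Big\|_p.$$
Since $2(1/4+64e^{-7})<2/3$, Lemma 4 and (5) imply
$$u_{m+1}\le\tfrac23u_m+32c_m. \tag{6}$$
As $u_0\le1$, it follows that
$$\sup_mu_m\le1+96\sup_mc_m,\qquad\sum_mu_m\le3+96\sum_mc_m. \tag{7}$$

The set $A_m(x,D)$ can meet $B(x)$ only if $D\ge k_m(x)-j_m(x)$. This has probability at most $\Phi_m(x)$. In every round of batch $m$, the conditional probability of $r_t\ge\epsilon$ is therefore at most $\min\{1,\mathbb E_x\Phi_m(x)\}$. Lemma 6 gives
$$\|N_n(\epsilon)\|_p\le p+2\sum_{m:\,2^m\le n}2^m\min\big\{1,\|\mathbb E_x\Phi_m(x)\|_p\big\}. \tag{8}$$
This extends to $n=\infty$ by monotone convergence.

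The next lemma brings in diversity. Let $\Lambda_m=\|\Sigma^{1/2}V_m^{-1}\Sigma^{1/2}\|$, so that
$$\|z\|^2_{V_m^{-1}}\le\Lambda_m\|z\|^2_{\Sigma^\dagger}\quad\text{for all }z\in\operatorname{Im}\Sigma. \tag{9}$$

**Lemma 5** (Coverage). *If $\kappa<\infty$, then for every $y>0$,*
$$\mathbb P(\Lambda_m\ge1/y)^{1/p}\le C\big(\iota(d+p)\,\kappa(\kappa+y)\,2^{-m}\big)^2.$$

*Proof.* Let $J_m=\mathbb E_x4^{j_m(x)}$. The optimal arm is not beaten on $\mathcal G_m(x)$, so
$$4^{j_{m+1}(x)}\le1+\tfrac14\,4^{j_m(x)}+4\cdot4^{j_m(x)}\mathbf 1_{\mathcal G_m(x)^c}.$$
By (5) and $1/4+4e^{-7/2}<1/2$, we get $\|J_{m+1}\|_{2p}\le1+\frac12\|J_m\|_{2p}$. Since $J_0=1$, this gives $\|J_m\|_{2p}\le2$.

We claim that
$$\ln(1+\kappa\Lambda_m)\le\kappa^2J_m\,g_m(V_m). \tag{10}$$
We may assume $\Lambda_m>0$. Choose $v$ with $\|v\|_{V_m}=1$ and $\|v\|^2_\Sigma=\Lambda_m$, and put $f(x)=\langle\phi^\star(x),v\rangle/\sqrt{\Lambda_m}$. Then $\mathbb E_xf^2=1$, and $f^2\le\kappa$ almost everywhere. Cauchy–Schwarz gives $\|\phi^\star(x)\|^2_{V_m^{-1}}\ge\Lambda_mf(x)^2$.

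The optimal arm is a candidate whenever $D\ge j_m(x)$. By concavity of the logarithm,
$$g_m(V_m)\ge\mathbb E_x\big[4^{-j_m}\ln(1+\Lambda_mf^2)\big]\ge\frac{\ln(1+\kappa\Lambda_m)}\kappa\,\mathbb E_x[4^{-j_m}f^2].$$
By Cauchy–Schwarz again,
$$1\le\mathbb E_x[4^{-j_m}f^2]\;\mathbb E_x[4^{j_m}f^2]\le\kappa J_m\,\mathbb E_x[4^{-j_m}f^2].$$
These two displays prove (10).

If $\Lambda_m\ge1/y$, the left side of (10) is at least $\kappa/(\kappa+y)$. Hence
$$\mathbf 1\{\Lambda_m\ge1/y\}\le\big(\kappa(\kappa+y)J_m\,g_m(V_m)\big)^2.$$
Since $J_m$ is $\mathcal F_m$-measurable, Lemma 3 gives $\|J_mg_m(V_m)\|_{2p}\le64\iota(d+2p)2^{-m}$. Taking $L^p$ norms in the last display finishes the proof. ∎

When $\kappa<\infty$, define
$$\zeta(x,\epsilon)=\max_{a\in B(x)}\frac{\|z(x,a)\|^2_{\Sigma^\dagger}}{\Delta(x,a)^2},\qquad Q(x,\epsilon)=\iota(d+p)\,\kappa\big(\kappa+\beta^2\zeta(x,\epsilon)\big),$$
with $\zeta=0$ if $B(x)$ is empty. By (9), an unresolved arm forces $\Lambda_m\ge1/(4\beta^2\zeta(x,\epsilon))$. Lemma 5 then gives, for almost every $x$,
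$$\|b_m(x)\|_p\le\min\big\{1,\;C\,Q(x,\epsilon)^2\,4^{-m}\big\}. \tag{11}$$

### B.2 Proof of Theorem 1

We begin with (4), which is trivial for $\epsilon>\Delta_{\max}$. Otherwise put $\tau=\Gamma/\epsilon^2$, so that $\tau\ge p\ge1$, and take $\nu=\rho$.

Suppose a candidate set contains the optimal arm and an unresolved arm. By the triangle inequality, one of their two features has $V_m^{-1}$-norm at least $\epsilon/(4\beta)$. Markov's inequality over $(x,D)$ gives
$$\mathbb E_xb_m(x)\le\Big(1+\frac{16\beta^2}{\epsilon^2}\Big)g_m(V_m). \tag{12}$$
Lemma 3 now yields $c_m\le C\tau$, and (7) yields $u_m\le C\tau$. By (8),
$$\|N_n(\epsilon)\|_p\le p+C\sum_{m:\,2^m\le n}\min\{2^m,\tau\}\le C\tau\ln(2+n/\tau).$$

Now suppose $\kappa<\infty$. By (1), $\zeta\le4\kappa/\epsilon^2$, and so $Q\le4\kappa^2\tau$. Combining $c_m\le C\tau$ with (11) and Minkowski's inequality,
$$c_m\le C\min\{2^m,\;\tau,\;\kappa^4\tau^22^{-m}\}.$$
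The terms with $2^m\le\tau$ sum to at most $C\tau$, and so do the terms with $2^m>\kappa^4\tau$. At most $1+4\log_2\kappa$ terms remain. By (7) and (8), $\|N_\infty(\epsilon)\|_p\le C\tau\ln(2+\kappa)$. This proves (4).

For the regret, use $R_n=\int_0^\infty N_n(\epsilon)\,d\epsilon$ and Minkowski's inequality. If $\Delta>0$, then almost surely $N_n(\epsilon)=N_n(\Delta)$ for all $\epsilon\in(0,\Delta]$. For $\epsilon\ge\Delta$, the logarithm in (4) exceeds its value at $\Delta$ by at most $2\ln(\epsilon/\Delta)$. Since
$$\int_\Delta^\infty\frac{d\epsilon}{\epsilon^2}=\int_\Delta^\infty\frac{\ln(\epsilon/\Delta)}{\epsilon^2}\,d\epsilon=\frac1\Delta,$$
we obtain (2). Finally, let $\epsilon_0=\sqrt{\Gamma/n}$. Using $N_n(\epsilon)\le n$ below $\epsilon_0$,
$$\|R_n\|_p\le n\epsilon_0+C\Gamma\int_{\epsilon_0}^\infty\frac{\ln(2+\epsilon^2/\epsilon_0^2)}{\epsilon^2}\,d\epsilon\le C\sqrt{\Gamma n}.$$
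This is (3). ∎

### B.3 Proof of Theorem 2

Take $\nu$ to be the point mass at $x$. By (11), $\sum_mc_m\le CQ(x,\epsilon)$. Since $Q\ge p\ge1$, (7) gives
$$\sum_m2^m\|\Phi_m(x)\|_p\le CQ(x,\epsilon).$$
By (8) and Minkowski's inequality, $\|N_\infty(\epsilon)\|_p\le C\,\mathbb E_xQ(x,\epsilon)$. Bounding the maximum in $\zeta$ by a sum gives
$$\mathbb E_x\int_0^{\Delta_{\max}}\zeta(x,\epsilon)\,d\epsilon\le H.$$
Integrating the bound on $\|N_\infty(\epsilon)\|_p$ over $(0,\Delta_{\max}]$ proves the theorem. ∎

## C Optimality

In this appendix, a subscript $\theta$ refers to the problem with mean reward $\langle\phi,\theta\rangle$. For a given algorithm, $\bar r_t(\theta,x)$ is its expected regret in round $t$ when the context shown in that round is $x$. We also write
$$\mathrm{KL}_n(\theta,\theta')=\frac1{2\sigma^2}\,\mathbb E_\theta\sum_{t\le n}\langle\phi(x_t,a_t),\theta-\theta'\rangle^2.$$

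### C.1 Proof of Theorem 3

For each $i\in[d]$ there are two contexts. The *common* one has probability $1/d-1/\kappa_0\ge1/(2d)$ and features $0$ and $e_i$. The *rare* one has probability $1/\kappa_0$ and features $e_i$ and $-e_i$. Let $\theta$ range over $\{-\Delta,\Delta\}^d$. Then $\|\theta\|\le1$, the minimum gap is $\Delta$, and $\Sigma\succeq I/\kappa_0$.

Let $n=\lfloor\kappa_0/\Delta^2\rfloor$, and let $R^i(\theta)$ be the expected regret incurred in the $i$-th common context up to time $n$. Take $\theta$ with $\theta_i=-\Delta$, and obtain $\theta'$ by flipping that coordinate. Put $u=\Delta(R^i(\theta)+R^i(\theta'))$.

Only pulls with feature $\pm e_i$ distinguish the two problems. Under $\theta$, each such pull in the common context costs $\Delta$. Hence
$$\mathrm{KL}_n(\theta,\theta')=2\Delta^2\Big(\frac{R^i(\theta)}\Delta+\frac n{\kappa_0}\Big)\le2u+2.$$
In the common context, the two gaps of either arm sum to $\Delta$. Summing Lemma 7 over $t\le n$ and using $n\Delta^2\ge\kappa_0/2$,
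$$u\ge\frac{n\Delta^2}{4d}e^{-2u-2}\ge\frac{\kappa_0}{60d}e^{-2u}.$$
Since $ue^{2u}\le e^{3u}-1$, we get $u\ge\frac13\ln(1+\kappa_0/(60d))$. The average of $R^i(\theta)$ over all $\theta$ is therefore at least $\frac1{6\Delta}\ln(1+\kappa_0/(60d))$. Summing over $i$ completes the proof. ∎

### C.2 Proof of Theorem 4(i)

Run Algorithm 1 with $p=\lambda=1$ and the threshold
$$w_m(z)=\beta\|z\|_{V_m^{-1}}+m\|V_m^{-1}z\|.$$
Fix $\theta$ and let $m_0=\lceil\|\theta\|\rceil$. Constants in $O(\cdot)$ may depend on the problem, but not on $m$, $x$, $y$ or $\epsilon$.

The bias in the proof of Lemma 2 is at most $\|\theta\|\|V_m^{-1}z\|$, so that lemma holds for $m\ge m_0$. Lemma 3 holds with $\iota=\ln(e+L^2)$. The proofs of Lemma 4 and of (10) are unchanged. Up to batch $m_0$, all scores are at most $m_0$. We may therefore start (6), and the recursion for $J_m$, at $m_0$ from bounded values. This gives
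$$\sum_mu_m=O\Big(1+\sum_mc_m\Big),\qquad\text{and, if }\kappa<\infty,\quad\mathbb P(\Lambda_m\ge1/y)=O\big((1+y)^24^{-m}\big). \tag{13}$$

Since $V_m\succeq I$, we have $w_m(z)\le(\beta+m)\|z\|_{V_m^{-1}}$. Thus (12) holds with $\beta+m$ in place of $\beta$. For $\nu=\rho$ and fixed $\epsilon$, it follows that $c_m$, and then $u_m$, grow at most quadratically in $m$. In batch $m$ we have $\mathbb P(r_t\ge\epsilon)\le2^{-m}u_m$, which tends to zero. The gaps are bounded, so the algorithm is no-regret.

Now let $\theta\in\Theta_{\rm good}$. If $\Sigma=0$, all features vanish almost surely and the regret is zero. Otherwise, all observed features lie in $\operatorname{Im}\Sigma$ almost surely, so $V_m$ preserves this subspace. For $z\in\operatorname{Im}\Sigma$, applying (9) to $V_m^{-1/2}z$ gives
$$\|V_m^{-1}z\|^2\le\Lambda_m\|\Sigma^\dagger\|\,\|z\|^2_{V_m^{-1}}.$$
Hence $w_m(z)\le2\beta\|z\|_{V_m^{-1}}$ unless $m^2\Lambda_m\|\Sigma^\dagger\|>\beta^2$. By (13), this exception has probability $O((1+m)^44^{-m})$. Outside it, an unresolved arm forces $\Lambda_m\ge1/(16\beta^2\zeta(x,\epsilon))$. Therefore
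$$\mathbb Eb_m(x)=O\Big(\min\big\{1,(1+\zeta(x,\epsilon))^24^{-m}\big\}+(1+m)^44^{-m}\Big).$$
For the point mass at $x$, this gives $\sum_mc_m=O(1+\zeta(x,\epsilon))$. By (13) and (8), $\mathbb EN_\infty(\epsilon)=O(1+\mathbb E_x\zeta(x,\epsilon))$. Integrating as in App. B.3 yields $\mathbb E_\theta R_\infty=O(\Delta_{\max}+H)<\infty$. ∎

### C.3 Proof of Theorem 4(ii)

Fix a no-regret algorithm. We show that almost every $\theta$ with $\mathbb E_\theta R_\infty<\infty$ satisfies both $\kappa(\theta)<\infty$ and
$$H_0(\theta):=\mathbb E_x\sum_{a:\Delta_\theta(x,a)>0}\frac{\|z_\theta(x,a)\|^2}{\Delta_\theta(x,a)}<\infty.$$
This suffices, because $H\le\|\Sigma^\dagger\|H_0$.

**Step 1: $H_0$ is finite.** Write $\mathbb B(\theta,r)$ for a Euclidean ball and $|\cdot|$ for volume. In this step, $c',C'>0$ depend only on $d$, $L$ and $\sigma$, and may change from line to line. For integers $N,k\ge1$, let
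$$F=\{\theta:\|\theta\|\le N,\ \mathbb E_\theta R_\infty\le N\},$$
$$F_k=\big\{\theta\in F:|\mathbb B(\theta,s)\setminus F|\le4^{-d-1}|\mathbb B(\theta,s)|\text{ for all }s\le4/k\big\}.$$
By the Lebesgue density theorem, the sets $F_k$ cover almost all of $F$. It is enough to prove that $\int_{F_k}H_0<\infty$ for all $N$ and $k$.

Fix $\theta\in F_k$ and a pair $(x,a)$ with gap $\gamma=\Delta_\theta(x,a)>0$. Put $z=z_\theta(x,a)$ and $r=\gamma/\|z\|$. If $r>1/k$, then $\|z\|^2/\gamma\le2Lk$.

Otherwise, let $U=\mathbb B(3rz/\|z\|,r)$. Every $u\in U$ has $\|u\|\le4r$ and $\langle z,u\rangle\ge2\gamma$. For any arm $b$,
$$\begin{aligned}\Delta_{\theta+u}(x,b)+\Delta_{\theta-u}(x,b)&\ge\langle\phi_\theta^\star(x)-\phi(x,b),\theta+u\rangle+\langle\phi(x,a)-\phi(x,b),\theta-u\rangle\\&=2\Delta_\theta(x,b)-\gamma+\langle z,u\rangle\ \ge\ \gamma.\end{aligned}$$
For $t\le r^{-2}$ we have $\mathrm{KL}_t(\theta+u,\theta-u)\le32L^2/\sigma^2$. Lemma 7 then gives
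$$\bar r_t(\theta+u,x)+\bar r_t(\theta-u,x)\ge c'\gamma.$$
By the definition of $F_k$, each of the conditions $\theta+u\notin F$ and $\theta-u\notin F$ holds on at most a quarter of $U$. Integrating over the rest of $U$,
$$\int_{F\cap\mathbb B(\theta,4r)}\bar r_t(\theta',x)\,d\theta'\ge c'r^d\gamma.$$

Since $r\le1$, the interval $[r^{-2}/2,r^{-2}]$ contains at least $r^{-2}/4$ integers $t$. Each has $r\le t^{-1/2}$ and $r^{-d}\le(2t)^{d/2}$. Sum over these integers and use $\|z\|^2/\gamma=\gamma/r^2$. In both cases for $r$, we obtain
$$\frac{\|z\|^2}\gamma\le2Lk+C'\sum_{t\ge1}t^{d/2}\int_{F\cap\mathbb B(\theta,4/\sqrt t)}\bar r_t(\theta',x)\,d\theta'.$$
Now sum over $a$, average over $x$, and integrate over $\theta\in F_k$. For fixed $\theta'$, the set of $\theta$ within distance $4/\sqrt t$ has volume at most $C't^{-d/2}$. By Tonelli's theorem,
$$\int_{F_k}H_0\le2KLk|F|+C'K\int_F\mathbb E_{\theta'}R_\infty\,d\theta'<\infty.$$

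**Step 2: $\kappa$ is finite.** Call $\theta$ *regular* if, for almost every $x$, distinct feature vectors at $x$ have distinct mean rewards. By Fubini's theorem, almost every $\theta$ is regular. Let $E_\theta=\operatorname{Im}\Sigma_\theta$.

We first show that $E_\theta$ takes countably many values on regular parameters. Let $\theta$ be regular and let $\theta_k\to\theta$. For almost every $x$, we have $\phi^\star_{\theta_k}(x)=\phi^\star_\theta(x)$ for all large $k$. The matrices
$$\mathbb E_x\big[\phi_\theta^\star(x)\phi_\theta^\star(x)^\top\mathbf 1\{\phi^\star_{\theta_k}(x)=\phi^\star_\theta(x)\}\big]$$
lie below both $\Sigma_\theta$ and $\Sigma_{\theta_k}$ in the Loewner order, and they converge to $\Sigma_\theta$. Hence $E_{\theta_k}\supseteq E_\theta$ for large $k$. So $E_\theta$ is locally constant on the set of regular parameters with a given value of $\dim E_\theta$. Since $\mathbb R^d$ is second countable, the claim follows.

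Fix one value $E$, and let $T$ be the set of regular $\theta$ with $E_\theta=E$. If almost surely all features lie in $E$, then $\kappa<\infty$ on $T$. Otherwise there is $v\perp E$ such that $\max_a\langle\phi(x,a),v\rangle>0$ with positive probability. We show that, in this case, almost every $\theta\in T$ has infinite expected regret.

Apply the one-dimensional density theorem along lines parallel to $v$. For almost every $\theta\in T$, it gives an $s>0$ with $\theta\pm sv\in T$. Let $\theta'$ be either of these two parameters. Its optimal features are orthogonal to $v$, so for almost every $x$ and all $a$,
$$\langle\phi(x,a),\theta'\rangle\le\langle\phi^\star_{\theta'}(x),\theta'\rangle=\langle\phi^\star_{\theta'}(x),\theta\rangle\le\langle\phi^\star_\theta(x),\theta\rangle.$$
The two signs together give $s|\langle\phi(x,a),v\rangle|\le\Delta_\theta(x,a)$. For $\tilde\theta=\theta+\tilde sv$, it follows that
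$$\sup_n\mathrm{KL}_n(\theta,\tilde\theta)\le\frac{\tilde s^2L\|v\|}{2\sigma^2s}\,\mathbb E_\theta R_\infty.$$

The $\theta$-optimal arms keep their mean under $\tilde\theta$, while arms with $\langle\phi(x,a),v\rangle>0$ improve without bound as $\tilde s$ grows. Choose $\tilde s$ so large that, on a set of contexts of positive probability, no arm is optimal for both parameters. If $\mathbb E_\theta R_\infty$ were finite, Lemma 7 would bound $\mathbb E_\theta r_t+\mathbb E_{\tilde\theta}r_t$ below by a positive constant for all $t$. This contradicts the no-regret property. A countable union over $E$ completes the proof. ∎

## D Auxiliary Results

Both lemmas are standard.

**Lemma 6.** *Let $X_1,\dots,X_n\in[0,c]$ be adapted to a filtration. Let $X=\sum_tX_t$ and $\bar X=\sum_t\mathbb E_{t-1}X_t$. For every $q\ge1$,*
$$\|X\|_q\le2\|\bar X\|_q+cq,\qquad\|\bar X\|_q\le2\|X\|_q+2cq.$$

*Proof.* By scaling, take $c=1$. On $[0,1]$ we have $e^y\le1+2y$ and $e^{-y}\le1-y/2$. Successive conditioning gives $\mathbb Ee^Y\le1$ for both $Y=X-2\bar X$ and $Y=\bar X/2-X$. Since $\max\{y,0\}^q\le q^qe^y$, the positive part of each $Y$ has $L^q$ norm at most $q$. The triangle inequality gives both claims. ∎

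**Lemma 7.** *With $\mathcal N(0,\sigma^2)$ noise, for all $\theta,\theta'$, all $x$ and all $t\le n$,*
$$\bar r_t(\theta,x)+\bar r_t(\theta',x)\ge\tfrac12e^{-\mathrm{KL}_n(\theta,\theta')}\min_b\big(\Delta_\theta(x,b)+\Delta_{\theta'}(x,b)\big).$$

*Proof.* Let $P$ and $P'$ be the laws, under $\theta$ and $\theta'$, of the arm chosen in round $t$ when the context shown is $x$. The chain rule and data processing give $\mathrm{KL}(P,P')\le\mathrm{KL}_n(\theta,\theta')$. The Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Thm. 14.2) gives $\sum_b\min\{P(b),P'(b)\}\ge\frac12e^{-\mathrm{KL}(P,P')}$. The left side of the claim is at least
$$\sum_b\min\{P(b),P'(b)\}\big(\Delta_\theta(x,b)+\Delta_{\theta'}(x,b)\big),$$
and the result follows. ∎
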